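# Worst-Case Limits of Topology Learning in Radial Distribution Grids with Missing Nodes

Claude

*Autonomous unpublished manuscript*

**Abstract.** The topology of a distribution grid often has to be inferred from voltages at a subset of its nodes. This paper determines how large a connected cluster of missing nodes can be if recovery must succeed for all line impedances and injection variances. We assume linearized power flow, noiseless voltage phasors, uncorrelated injections, and missing nodes of degree at least three. When the node next to the substation is observed, the limit is exactly two. Clusters of two are identifiable given the injection variances at observed nodes and one line impedance. A cluster of three can defeat every estimator, even one that knows all permissible lines, their impedances and all injection statistics. From voltages alone the limit is one. For that case, with $N$ nodes, Gaussian injections and parameters in a fixed, sufficiently wide range, the minimax sample complexity at error probability $\eta\le 1/4$ is $\Theta(N\log(N/\eta))$. A polynomial-time algorithm attains this rate without knowing any line or load.

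## I. Introduction

A distribution grid is operated as a tree, obtained by closing some of the available lines. Operators need to know this tree, but only some nodes carry meters. Deka, Chertkov and Backhaus [1] showed how to learn it from voltage fluctuations when missing nodes have degree at least three and no two are adjacent. Their algorithms also receive the permissible lines, the impedances of those lines, and the injection statistics at observed nodes.

We ask how far this result can be improved. Can non-adjacency be relaxed? Which inputs are needed? How many samples are required? We seek guarantees that hold for all parameter values, because a sample bound that depends only on the size of the grid and the range of its parameters is a guarantee of this kind.

### A. Prior Work

The tutorial [2] surveys the area. With every node observed, a spanning tree algorithm [3] recovers the topology from voltage magnitudes. For a grid of depth $d$, it succeeds with $O(d^4N^2\log(N/\eta))$ samples [1, Theorem 3]. No sample bound is given in [1] for missing nodes.

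Adjacent missing nodes are treated in [4] and in the first algorithm of [5]. Like [1], these methods accept a permissible line when its impedance satisfies an equation in the voltage moments. A wrong line may satisfy the equation by coincidence, and [5] explicitly sets such cases aside. This leaves open whether a better algorithm could handle them.

Other methods use richer data. The second algorithm of [5] has sample complexity $O(N\log N)$, but requires injection samples synchronized with the voltages. It and the current-based method of [6] use recursive grouping [7]. Active probing is used in [8]. We use neither injection samples nor probing.

### B. Technical Contribution

A *cluster* is a maximal connected set of missing nodes, and the *head* is the neighbor of the substation. Under the model of Section II, with the head observed, we establish the following.

| Largest cluster allowed | Voltage phasors alone | With the side information of [1] |
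|---|---|---|
| 1 node | always identifiable | always identifiable |
| 2 nodes | can fail | always identifiable |
| 3 or more nodes | can fail | can fail |

Thus non-adjacency can be relaxed by exactly one node, and doing so requires side information. If a head is missing, even non-adjacent missing nodes can make the topology unidentifiable.

For the first row, with Gaussian injections and bounded parameters, we give an algorithm that uses $O(N\log(N/\eta))$ samples at any depth and any degree. We prove a matching worst-case lower bound, which holds even if all side information is supplied.

Section II gives the model and Section III derives two properties of voltage covariances. Section IV presents the positive results, and Section V the counterexamples and the lower bound. Section VI concludes. The two longer proofs are in the Appendix.

## II. Grid Structure and Power Flow Model

**Structure:** The grid is a tree rooted at the substation $0$, with $N$ other nodes. Unless stated otherwise, the root has one child, the head $o$. We write $\mathcal D^a$ for the descendants of $a$, including $a$, and $a\wedge b$ for the lowest common ancestor of $a$ and $b$. Each non-root node is observed or missing. The *topology* is the tree up to renaming of missing nodes.

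The line from $a$ to its parent has impedance $z_a=r_a+ix_a$ in the open first quadrant $Q$. For complex numbers let $\alpha\cdot\beta=\mathrm{Re}(\alpha\bar\beta)$. We often use that $\alpha\cdot\beta>0$ for $\alpha,\beta\in Q$.

**Power Flow Model:** We use the linear coupled power flow (LC-PF) model of [1]. After subtracting means, put $u_a=v_a+i\theta_a$ and $w_a=p_a-iq_a$. Here $v,\theta$ are voltage magnitude and phase, and $p,q$ are active and reactive injection. LC-PF then reads

$$u_0=0,\qquad u_a-u_{\mathrm{parent}(a)}=z_aF_a,\qquad F_a=\sum_{d\in\mathcal D^a}w_d. \tag{1}$$

Let $\langle X,Y\rangle=\mathbb E[X\bar Y]$, $\sigma_d=\|w_d\|^2$ and $W_a=\sum_{d\in\mathcal D^a}\sigma_d$. The *voltage covariance* is the matrix of the $\langle u_a,u_b\rangle$ over observed nodes. The following assumptions hold throughout.

**Assumption 1:** Injections at different nodes are uncorrelated, and every $\sigma_d$ is positive.

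**Assumption 2:** Every missing node has degree at least three.

In particular, all leaves are observed. By *full side information* we mean the set of missing nodes, a set of permissible lines containing the operational ones, their impedances, and the injection covariances at all nodes. This is more than [1] assumes.

## III. Properties of Phasor Second Moments

A *branch* is a subtree $\mathcal D^t$ together with the line from its *top* $t$ to the parent $g$ of $t$. For nodes of a fixed branch, let $\zeta_a$ be the total impedance from $g$ to $a$, and define

$$U_a=u_a-u_g=\sum_{d\in\mathcal D^t}\zeta_{a\wedge d}w_d,\qquad K_{ab}=\langle U_a,U_b\rangle,\qquad h_a=\langle U_a,F_t\rangle=\sum_{d\in\mathcal D^t}\zeta_{a\wedge d}\sigma_d. \tag{2}$$

Set $h_g=0$. Along the line into $a$, the value of $h$ grows by $z_aW_a\in Q$. Since $u_o=z_oF_o$,

$$H_a:=\langle U_a,u_o\rangle=\bar z_o h_a. \tag{3}$$

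An observed head therefore reveals $h$ up to a common factor.

For a node $m$ of the branch define

$$\ell_m(a,b)=K_{mm}+\bar\zeta_m(h_a-h_m)+\zeta_m\overline{(h_b-h_m)}.$$

At the top this becomes $\ell_t(a,b)=\bar z_th_a+z_t\bar h_b-|z_t|^2W_t$. The next result is a phasor form of identities in [1, Theorems 1 and 6] and [4, Theorem 2].

**Theorem 1.** *For $a,b\in\mathcal D^m$,*

$$K_{ab}-\ell_m(a,b)=\langle u_a-u_m,\,u_b-u_m\rangle.$$

*This quantity is zero if $a\wedge b=m$, and has positive real part otherwise.*

*Proof.* The difference $u_a-u_m$ involves only injections at descendants of the child of $m$ that leads to $a$, with coefficients in $Q$. Each of these injections has coefficient $\zeta_m$ in $U_m$. Hence $\langle u_a-u_m,U_m\rangle=\bar\zeta_m(h_a-h_m)$, and expanding $K_{ab}$ gives the identity. The two differences share an injection exactly when $a\wedge b\ne m$. Each shared injection contributes a positive real part. ∎

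This yields a test for ancestry that involves no impedances. For $\delta=h_b-h_c\ne0$ let

$$\Gamma(c,b)=1-\mathrm{Re}\,\frac{h_c\,(K_{bc}-K_{cc})}{K_{cc}\,\delta}.$$

Replacing $h$ by $H$ leaves $\Gamma$ unchanged.

**Theorem 2.** *Let $b\ne c$ lie in a branch with top $t$.*

1. *If $b\in\mathcal D^c$, then $h_c\cdot\delta>0$ and $\Gamma(c,b)\le0$.*
2. *If $b\wedge c=t\ne c$ and $h_c\cdot\delta>0$, then $\Gamma(c,b)>0$.*

*Proof.* Let $m=b\wedge c$ and $\phi=\|u_c-u_m\|^2$. Theorem 1 gives

$$K_{bc}-K_{cc}=\bar\zeta_m\delta-\phi. \tag{4}$$

By (2),

$$K_{cc}\,\Gamma(c,b)=\sum_{d\in\mathcal D^t}\sigma_d\,\zeta_{c\wedge d}\cdot(\zeta_{c\wedge d}-\zeta_m)+\phi\,\mathrm{Re}(h_c/\delta).$$

If $m=c$, then $h_c,\delta\in Q$, $\phi=0$, and no summand is positive. In the second case no term is negative, and the summand $d=c$ is positive. ∎

## IV. Learning with Missing Nodes

### A. Non-adjacent missing nodes

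Let $\mathcal G(N,\kappa)$ be the class of grids with at most $N$ non-root nodes, an observed head, no adjacent missing nodes, and all $r_a,x_a,\sigma_a\in[1/\kappa,\kappa]$.

Algorithm 1 learns such a grid from the head downwards. It uses $\Gamma$ and three more statistics, defined for a reference node $g$, a set $\mathcal B$ of observed nodes and a node $e\in\mathcal B$:

$$S_1(b)=\frac{\mathrm{Re}\,K_{be}}{\|U_b\|},\qquad S_2=\max_X\frac{\left|\langle X,u_o\rangle-\langle X,U_e\rangle H_e/K_{ee}\right|}{\|X\|},\qquad S_3(c,b)=\frac{H_c\cdot(H_b-H_c)}{|H_c|\,\|u_b-u_c\|}.$$

In $S_2$, the variable $X$ ranges over the differences $U_b-U_e$ with $b\in\mathcal B\setminus\{e\}$, and one further variable $X_e$. This is the residual of $U_e$ after complex linear regression on the $U_b$ with $b\in\mathcal B\setminus\{e\}$. All moments are estimated from samples as specified in Appendix A.

**Algorithm 1: Learning from voltages alone**

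**Input:** Voltage phasor samples at observed nodes, thresholds $\gamma,\tau$.
**Output:** The topology.

Let $o$ be the observed node of least voltage variance. Join it to the root. Call Learn$(o,D)$, where $D$ contains all other observed nodes.

Learn$(g,D)$ measures voltages relative to $g$ and repeats the following until $D$ is empty.

1. Choose $e\in D$ minimizing $K_{ee}$. Remove $\mathcal B=\{b\in D:S_1(b)>\tau\}$ from $D$.
2. If $S_2\le\tau$, join $e$ to $g$ and call Learn$(e,\mathcal B\setminus\{e\})$.
3. Otherwise join a new missing node $t$ to $g$, and repeat until $\mathcal B$ is empty:
   - Choose $c\in\mathcal B$ minimizing $K_{cc}$ and join it to $t$.
   - Set $s=\tau$ if $K_{cc}>(1+\gamma)K_{ee}$, and $s=-\tau$ otherwise.
   - Let $D_c=\{b\in\mathcal B\setminus\{c\}:S_3(c,b)>\tau\text{ and }\Gamma(c,b)<s\}$.
   - Call Learn$(c,D_c)$, and remove $c$ and $D_c$ from $\mathcal B$.

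**Algorithm 1 working:** Step 1 isolates one branch below $g$. Step 2 checks whether $U_e$ is proportional to the flow into that branch, which happens exactly when $e$ is its top. If the top is missing, Step 3 uses Theorem 2 to distribute the observed nodes among its children.

**Computational Complexity:** There are at most $N$ branches, each needing one regression. With $n$ samples the cost is $O(nN^2+N^4)$.

**Theorem 3.** *For every $\kappa\ge1$ there are constants $\gamma,\tau,C>0$ with the following property. For every grid in $\mathcal G(N,\kappa)$ with jointly Gaussian injections and every $0<\eta\le1/4$, Algorithm 1 recovers the topology with probability at least $1-\eta$ from $n\ge CN\log(N/\eta)$ independent samples. Given the exact voltage covariance, it is always correct, whether or not injections are Gaussian.*

The proof is in Appendix A. Any two grids with observed heads and non-adjacent missing nodes lie in a common class $\mathcal G(N,\kappa)$, which gives the following.

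**Corollary 1.** *Among grids with an observed head and non-adjacent missing nodes, the voltage covariance determines the topology.*

### B. Clusters of two missing nodes

**Theorem 4.** *Among grids with an observed head and clusters of at most two nodes, the topology is determined by the voltage covariance, the variances $\sigma_a$ at observed nodes, and the impedance $z_o$.*

The proof is in Appendix B. The head is the observed node of least voltage variance, so $z_o$ can be read from a list of permissible lines. The inputs assumed in [1] therefore suffice.

## V. Counterexamples and Lower Bound

### A. Indistinguishable grids

The table defines four branches, called *laterals*, below a node $g$. Nodes named $m$ are missing. At each node, the active and reactive injections are independent zero-mean Gaussians of variance $\sigma/2$. Voltages are then circular complex Gaussian, so their covariance determines their law.

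| Lateral | Node | Parent | Impedance | $\sigma$ |
|---|---|---|---|---|
| A | $m_A$ | $g$ | $20(1+i)$ | 2 |
| | $a$ | $m_A$ | $10(1+i)$ | 3 |
| | $b_1,b_2$ | $m_A$ | $130(1+i)$ | 1 |
| B | $a$ | $g$ | $10(1+i)$ | 3 |
| | $m_B$ | $a$ | $1+i$ | 38 |
| | $b_1,b_2$ | $m_B$ | $130(1+i)$ | 1 |
| C | $m_1$ | $g$ | $1+3i$ | 8 |
| | $m_2$ | $m_1$ | $1+i$ | 4 |
| | $a_1,a_2$ | $m_2$ | $43+7i$ | 4 |
| | $m_3$ | $m_1$ | $15+4i$ | 2 |
| | $c_1,c_2$ | $m_3$ | $18+130i$ | 1 |
| D | $m_4$ | $g$ | $3+i$ | 4 |
| | $a_1,a_2$ | $m_4$ | $37+23i$ | 4 |
| | $m_5$ | $m_4$ | $3+8.5i$ | 6 |
| | $c_1,c_2$ | $m_5$ | $18+130i$ | 1 |

Substitution in (2) gives, for both A and B,

$$K_{aa}=8600,\quad K_{ab_j}=12000,\quad K_{b_1b_2}=16000,\quad K_{b_jb_j}=49800. \tag{5}$$

For both C and D it gives

$$\begin{gathered}K_{a_ja_j}=8864,\quad K_{a_1a_2}=1272,\quad K_{c_jc_j}=21040,\quad K_{c_1c_2}=3816,\\ K_{a_jc_k}=1060-424i,\quad h_{a_j}=208+112i,\quad h_{c_j}=102+218i.\end{gathered} \tag{6}$$

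To make the side information agree as well, we *pair* two laterals. Take one copy of the missing nodes of each, and two copies of their common set of observed nodes. In the first wiring, the first lateral serves copy 1 and the second serves copy 2. In the second wiring the copies are exchanged.

Declare every line of either wiring permissible. Each such line has a single impedance. For the pairs (A, B) and (C, D), each node also has the same injection law in both wirings. The topologies differ, since the laterals have different shapes.

**Theorem 5.** *In each case below there are two grids, with different topologies and Gaussian injections, whose observed voltage phasors have the same law.*

1. *The head is observed, clusters have at most three nodes, and the grids share full side information.*
2. *The head is observed, clusters have at most two nodes, and the grids share their missing nodes, permissible lines and impedances.*
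3. *The substation supplies two feeders, one with a missing head. There are only two missing nodes, three hops apart, and the grids share full side information.*

*Proof.* For statement 1, pair C and D below an observed head with $z_o=1+i$ and $\sigma_o=1$. The relative voltages $U$ of different laterals are uncorrelated. Their covariances within a lateral and with $u_o$ agree in the two wirings, by (3) and (6). Finally, $\|u_o\|^2=|z_o|^2W_o$ does not depend on the wiring.

For statement 2, modify C as follows. Let $y=h_{c_1}-h_{m_1}$ and $\phi=\|u_{c_1}-u_{m_1}\|^2$. Replace $m_3,c_1,c_2$ by a single leaf $c_1$ attached to $m_1$, with impedance $\phi/\bar y\in Q$ and variance $|y|^2/\phi$. By Cauchy–Schwarz this variance is at most $W_{m_3}$. Add the remainder to $\sigma_{m_1}$.

This preserves $y$, $\phi$ and $W_{m_1}$. By Theorem 1 it preserves $K$ and $h$ on the remaining observed nodes. Modify D in the same way and pair the results.

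For statement 3, pair A and B directly below the substation. The two feeders are independent, so (5) suffices. ∎

The grids in statement 3 satisfy the assumptions of [1] on injections and missing nodes. The guarantee given there must therefore be read as excluding coincidences among parameters.

Our examples use such coincidences, but discarding a set of measure zero does not restore a uniform sample bound. The law of $n$ samples is continuous in the parameters in total variation. Hence, for every $n$, statement 1 extends to an open set of parameters on which every estimator errs with probability at least $1/3$ on one of the two wirings.

### B. Number of samples

Laterals A and B have the same $K$ but different $h$. An observed head can tell them apart. However, if it feeds many laterals, their unobserved injections mask the difference.

**Theorem 6.** *There is an absolute constant $c_0>0$ such that the following holds for $\kappa\ge130$, $N\ge9$ and $0<\eta\le1/4$. Suppose an estimator receives full side information and $n$ independent phasor samples. If it recovers the topology of every Gaussian grid in $\mathcal G(N,\kappa)$ with probability at least $1-\eta$, then $n\ge c_0N\log(N/\eta)$.*

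*Proof.* Put $M=\lfloor(N-1)/8\rfloor\ge N/16$. Attach $M$ pairs (A, B) to an observed head with $z_o=1+i$ and $\sigma_o=1$. Let $\mathcal T_0$ use the first wiring in every pair. Let $\mathcal T_j$ switch pair $j$ only. These $M+1$ grids have distinct topologies and share full side information. Let $P_j$ be the law of one sample from $\mathcal T_j$.

A sample is equivalent to $(U,F_o)$, where $U$ lists the observed voltages relative to the head. By (5), $U$ has the same law in all these grids.

The flow into a B lateral is determined by $U_a$. The flow into an A lateral is not determined by its observed voltages. Indeed, the injections

$$w_a=-2,\qquad w_{b_1}=w_{b_2}=-2/13,\qquad w_{m_A}=43/13$$

give flow $1$ and $U_a=U_{b_1}=U_{b_2}=0$. The conditional variance of this flow is thus an absolute constant $\rho>0$. Given $U$, the total flow $F_o$ is circular Gaussian with variance $1+M\rho$ in every grid.

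The conditional means of $F_o$ in $\mathcal T_j$ and $\mathcal T_0$ differ by a sum of four terms. Each has the law of the conditional mean of a lateral's flow, so its norm is at most $\sqrt{43}$. Therefore

$$\mathrm{KL}(P_j\|P_0)\le\frac{16\cdot43}{M\rho}.$$

Under $\mathcal T_0$, some $\mathcal T_j$ with $j\ge1$ is returned with probability at most $\eta/M$. Under $\mathcal T_j$ it is returned with probability at least $3/4$. The data processing inequality, used as in standard testing bounds [9], gives

$$n\,\mathrm{KL}(P_j\|P_0)\ge\tfrac34\log(M/\eta)-\log2\ge\tfrac14\log(M/\eta).$$

Since $M/\eta\ge4$, we have $N/\eta\le(M/\eta)^3$, and the claim follows. ∎

## VI. Conclusions

In the LC-PF model, with an observed head and missing nodes of degree at least three, topology recovery for all parameter values tolerates clusters of two missing nodes and no more. Without side information it tolerates only isolated missing nodes. For $\mathcal G(N,\kappa)$ with fixed $\kappa\ge130$ and Gaussian injections, the minimax sample complexity is $\Theta(N\log(N/\eta))$, with or without side information.

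These results concern the topology and not the injection statistics at missing nodes. The lower bound uses a node of large degree, and we have not determined the rate for bounded degrees. Theorem 4 proves identifiability only, with no efficient algorithm or sample bound. The limits for voltage magnitudes alone and for nonlinear power flow are also not settled here.

## Appendix

### A. Proof of Theorem 3

Constants in $O(\cdot)$, $\lesssim$ and $\asymp$ depend only on $\kappa$. We choose $\gamma$ small, then $\tau\ll\gamma$, then $\varepsilon\ll\tau^2$. Hats denote estimates.

**Estimates.** Replace each group of four samples by $\big(u^{(1)}-u^{(2)}+i(u^{(3)}-u^{(4)})\big)/2$. This gives $n'=\lfloor n/4\rfloor$ independent, centered, circular Gaussian vectors with the same voltage covariance. Moments are estimated by averages over these vectors. For moments involving $X_e$, we use the least-squares residual and divide by $n'-|\mathcal B|+1$ instead of $n'$.

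Consider the event that

$$\big|\widehat{\langle X,Y\rangle}-\langle X,Y\rangle\big|\le\varepsilon\|X\|\|Y\|/\sqrt N \tag{7}$$

holds for the following pairs:

- $X$ and $Y$ are differences of observed voltages, counting $u_0=0$ as observed;
- $X=X_e$ and $Y\in\{X_e,U_e,u_o\}$, where $\mathcal B$ is the observed set of a true branch below an observed non-root node, and $e\in\mathcal B$.

These $O(N^4)$ pairs do not depend on the data. For centered jointly Gaussian $X,Y$ and $0<s\le1$, Bernstein's inequality [10] shows that an average of $k$ copies of $X\bar Y$ errs by more than $s\|X\|\|Y\|$ with probability at most $4e^{-c'ks^2}$, for an absolute constant $c'>0$.

The same bound covers $X_e$. The population residuals of $U_e$ and $u_o$ are independent of the regressors. Conditioning on the regressors and using unitary invariance, their least-squares moments are distributed as averages over $n'-|\mathcal B|+1$ independent copies. Also $\langle X_e,U_e\rangle=\|X_e\|^2$, both exactly and empirically.

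Thus (7) holds for all pairs with probability at least $1-\eta$ when $C$ is large. It holds trivially for exact moments. We show by induction that (7) makes every decision correct.

**Basic bounds.** All impedances lie in the cone of arguments between $\arctan\kappa^{-2}$ and $\arctan\kappa^2$. In this cone, $\alpha\cdot\beta\gtrsim|\alpha||\beta|$.

Fix a branch with top $t$ and put $W=W_t$, so $1\lesssim W\lesssim N$. Let $b$ be a proper descendant of $c$, allowing $c=g$. Then $u_b-u_c=\sum\alpha_dw_d$ and $h_b-h_c=\sum\alpha_d\sigma_d$, with each $\alpha_d$ in the cone. Hence

$$|h_b-h_c|^2\ge\sum|\alpha_d|^2\sigma_d^2\gtrsim\|u_b-u_c\|^2. \tag{8}$$

Call an observed node *first* if it has no observed proper ancestor in the branch. A first node $c$ is either $t$ or a child of a missing $t$, so $K_{cc}\asymp|h_c|\asymp W$. In particular $\|U_c\|$, like $\|u_o\|$, is $O(\sqrt N)$. By (7), the inner products of $X$ with these two variables have error $O(\varepsilon\|X\|)$. It follows that $H_c/K_{cc}$ is $O(1)$ and has error $O(\varepsilon/\sqrt W)$.

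Each of $S_1,S_2,S_3$ is $O(\sqrt N)$. Estimating its denominator $\|U_b\|$, $\|X\|$ or $\|u_b-u_c\|$ therefore changes it by $O(\varepsilon)$.

**Minimizers are first nodes.** Let $b$ be a proper descendant of a first node $c$, and put $X=U_b-U_c$. By (4) and (8),

$$\mathrm{Re}\langle X,U_c\rangle=\zeta_c\cdot(h_b-h_c)\gtrsim\|X\|.$$

The estimate of this quantity is therefore positive, which implies $\hat K_{bb}>\hat K_{cc}$. So the algorithm finds the head, and each selected $e$ or $c$ is first in its branch.

**Step 1.** If $b$ and $e$ lie in different branches below $g$, then $K_{be}=0$. Otherwise (2) and (8) give $\mathrm{Re}K_{be}\ge h_b\cdot z_t\gtrsim\|U_b\|$. The error in $S_1$ is $O(\varepsilon)$, so $\mathcal B$ is the observed set of the branch containing $e$.

**Light and heavy children.** Suppose $t$ is missing. For each child $c$,

$$K_{cc}-|z_t|^2W=(|\zeta_c|^2-|z_t|^2)W_c\asymp W_c. \tag{9}$$

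Call $c$ *heavy* if $\hat K_{cc}>(1+\gamma)\hat K_{ee}$, and *light* otherwise. We claim that

$$W_c\gtrsim\gamma W\ \text{ for heavy }c,\qquad W-W_c\gtrsim W\ \text{ for light }c. \tag{10}$$

The first bound follows from (9) and $K_{cc}\ge(1+\gamma/2)|z_t|^2W$.

For the second, take another child $b$. Minimality of $\hat K_{ee}$ gives $K_{cc}-K_{bb}\lesssim\gamma W$. Then (9) yields $W_c\lesssim W_b+\gamma W\le W-W_c+\gamma W$. Hence $W\lesssim W-W_c+\gamma W$, which suffices for small $\gamma$.

**Step 2.** Since $|\langle X,U_e\rangle|\lesssim\sqrt W\|X\|$, the basic bounds show that $S_2$ has error $O(\varepsilon)$. Let

$$Y=F_t-(\bar h_e/K_{ee})U_e$$

be the residual of $F_t$ after regression on $U_e$. Then $S_2=|z_o|\max_X|\langle X,Y\rangle|/\|X\|$. If $t$ is observed, then $e=t$ and $Y=0$. If $t$ is missing, we show that $S_2\gtrsim1$, in three cases.

*Case (i): $e$ has an observed proper descendant $b$.* Take $X=U_b-U_e$. By (4) and (2),

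$$\langle X,Y\rangle=(h_b-h_e)\,\frac{K_{ee}-\bar\zeta_eh_e}{K_{ee}}=-(h_b-h_e)\,z_t\bar z_e\,\frac{W-W_e}{K_{ee}}.$$

Since $e$ is light, (8) and (10) give the claim.

In the other two cases $e$ is a leaf. Then $U_e=z_tF_t+z_ew_e$, and so

$$Y=-\frac{z_e}{z_t}\Big(w_e-\frac{\bar\zeta_e\sigma_e}{K_{ee}}U_e\Big). \tag{11}$$

*Case (ii): $e$ is a leaf and $W\ge W^*$, for a large constant $W^*$.* Take $X=X_e$ and let $G=w_t+w_e$. Flow conservation at $t$ reads

$$U_t\Big(\frac1{z_t}+\sum_c\frac1{z_c}\Big)=G+\sum_c\frac{U_c}{z_c},$$

where $c$ ranges over the children other than $e$. Let $\xi$ be the reciprocal of the bracket. Then $\xi\in Q$ and $|\xi|\le|z_t|$.

Write $w_e=\beta G+\omega$ with $\beta=\sigma_e/(\sigma_e+\sigma_t)$. Then $\|\omega\|\asymp1$ and $\omega$ is orthogonal to $G$. The regressors depend on $w_t,w_e$ only through $G$, so $\omega$ is orthogonal to them too. With $G^\perp$ the regression residual of $G$,

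$$X=(\xi+\beta z_e)G^\perp+z_e\omega,\qquad\langle X,w_e\rangle=\beta(\xi+\beta z_e)\|G^\perp\|^2+z_e\|\omega\|^2.$$

Thus $\|X\|\lesssim1$ and $|\langle X,w_e\rangle|\ge|z_e|\|\omega\|^2\gtrsim1$. The second term of (11) contributes only $O(1/W)$ to $\langle X,Y\rangle$, because $\langle X,U_e\rangle=\|X\|^2$. The claim follows for large $W^*$.

*Case (iii): $e$ is a leaf and $W<W^*$.* Take $X=U_b-U_e$ for another child $b$ of $t$. Then $\|X\|\lesssim1$. From $U_b=z_tF_t+z_bF_b$, $\langle U_e,Y\rangle=0$ and (11),

$$\frac{\langle X,Y\rangle}{z_t}=\|Y\|^2+\frac{\sigma_eW_b}{K_{ee}}\Big(z_b\bar z_e+|z_e|^2\frac{z_b}{z_t}\Big).$$

The bracket has positive real part, and $\|Y\|^2=|z_e|^2\sigma_e(W-\sigma_e)/K_{ee}\gtrsim1$. This proves the claim, so Step 2 decides correctly.

**Step 3.** Let $c$ be the selected child and $b$ another remaining node. Put $X=U_b-U_c$ and $\delta=h_b-h_c$. The direction of $h_c$ has error $O(\varepsilon/\sqrt W)$, the value $\delta$ has error $O(\varepsilon\|X\|)$, and $|\delta|\le\sqrt W\|X\|$. Hence $S_3$ has error $O(\varepsilon)$. By (8), every descendant of $c$ passes the test $\hat S_3>\tau$.

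Now let $b$ be any node that passes it, and write $\hat h=\hat H/\bar z_o$. Then $\mathrm{Re}(\hat h_c/\hat\delta)>0$ and $|\hat\delta|\gtrsim\tau\|X\|$. Let $m=b\wedge c\in\{c,t\}$ and $\phi=\|u_c-u_m\|^2$. By (4),

$$\hat K_{bc}-\hat K_{cc}=\bar\zeta_m\hat\delta-\phi+O(\varepsilon\|X\|),$$

and therefore

$$\hat\Gamma(c,b)=1-\frac{h_c\cdot\zeta_m}{K_{cc}}+\frac{\phi\,\mathrm{Re}(\hat h_c/\hat\delta)}{\hat K_{cc}}+O(\varepsilon/\tau).$$

The term in $\phi$ vanishes for $m=c$ and is nonnegative for $m=t$. Evaluating the first two terms by (2),

$$\hat\Gamma(c,b)\le-\frac{(W-W_c)\,z_t\cdot z_c}{K_{cc}}+O(\varepsilon/\tau)\qquad\text{if }b\in\mathcal D^c,$$

$$\hat\Gamma(c,b)\ge\frac{W_c\,\zeta_c\cdot z_c}{K_{cc}}-O(\varepsilon/\tau)\qquad\text{otherwise}.$$

By (10), the threshold $\tau$ separates these cases when $c$ is heavy, and $-\tau$ separates them when $c$ is light. Hence $D_c$ is exactly the set of observed proper descendants of $c$. This completes the induction. ∎

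### B. Proof of Theorem 4

Take two grids with the same data. They have the same head, since voltage variance increases away from the root. By (3), they have the same $h$. We prove the following claim by induction on $|\mathcal B|$.

*Two branches with clusters of at most two nodes have the same topology if they have the same observed set $\mathcal B$ and the same $K,h,\sigma$ on $\mathcal B$.*

Primes refer to the second branch. If $|\mathcal B|=1$, both branches are single leaves.

**An observed top.** Suppose the first top $c$ is observed. If the second top $t'$ were missing, some $b\in\mathcal B$ would have $b\wedge c=t'$ in the second branch. The two parts of Theorem 2 would then contradict each other. If the second top were an observed node $b\ne c$, both $h_b-h_c$ and its negative would lie in $Q$.

So the tops coincide. The numbers $\langle u_a-u_c,u_b-u_c\rangle$ and $h_a-h_c$ are determined by the data. By Theorem 1, they identify the branches below $c$ and their data. Induction applies.

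**Two missing tops.** Write $z,W,\ell$ for $z_t,W_t,\ell_t$, and $z',W',\ell'$ for their counterparts. Call two observed nodes *split* in a branch if their lowest common ancestor is its top. Let $\Pi,\Pi'$ be the partitions of $\mathcal B$ among the children of the two tops. Define

$$f(a)=\overline{(z-z')}\,h_a-\tfrac12\big(|z|^2W-|z'|^2W'\big),$$

so that $\ell(a,b)-\ell'(a,b)=f(a)+\overline{f(b)}$. Theorem 1 gives three rules.

- A pair split in both branches has $f(a)+\overline{f(b)}=0$.
- A pair split only in the first has $\mathrm{Re}f(a)+\mathrm{Re}f(b)>0$.
- A pair split only in the second has $\mathrm{Re}f(a)+\mathrm{Re}f(b)<0$.

In each branch, every observed node is split from some other. Apply this to a minimizer of $\mathrm{Re}f$ in the first branch and to a maximizer in the second. We obtain

$$\max\mathrm{Re}f=-\min\mathrm{Re}f=:\Lambda/2.$$

If $z=z'$, then $f$ is a real constant, hence zero. So $\Pi=\Pi'$, $W=W'$ and $h_t=h_{t'}$. The branches below the tops have the same data $K-\ell$ and $h-h_t$, and induction applies.

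Suppose $z\ne z'$ and $\Pi=\Pi'$. The first rule makes $h$ constant on each block. No observed node is then an ancestor of another. Since clusters have at most two nodes, each block is a single leaf or the set of leaf children of one missing node. The topologies agree.

It remains to rule out $z\ne z'$ with $\Pi\ne\Pi'$. In this case $\Lambda>0$.

**Two extreme leaves.** By the three rules, the minimizers of $\mathrm{Re}f$ lie in one block $\mathcal B_1$ of $\Pi$, and $\mathcal C=\mathcal B\setminus\mathcal B_1$ consists of maximizers. Likewise, the maximizers lie in one block $\mathcal B_2$ of $\Pi'$, and $\mathcal A=\mathcal B\setminus\mathcal B_2$ consists of minimizers. Both $\mathcal A$ and $\mathcal C$ are nonempty. Pairs in $\mathcal A\times\mathcal C$ are split in both branches, so $h$ is constant on $\mathcal A$ and on $\mathcal C$.

By Theorem 2, an observed ancestor–descendant pair of either branch is split in neither. Such a pair with one member in $\mathcal A$ would lie entirely in $\mathcal A$, which is impossible because $h$ is constant there. The same holds for $\mathcal C$. In both branches, therefore, every node of $\mathcal A\cup\mathcal C$ is a leaf whose parent is the top or a missing child of the top.

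Some $c\in\mathcal C$ is a child of $t$. To see this, note that $t$ has at most one missing child. If $|\mathcal B_1|\ge2$, the child leading to $\mathcal B_1$ is missing, so every $c\in\mathcal C$ will do. If $|\mathcal B_1|=1$, then $\Pi'=\{\mathcal B_1,\mathcal C\}$. Since $\Pi\ne\Pi'$, the set $\mathcal C$ contains at least two blocks of $\Pi$, and one of them is a leaf attached to $t$. By symmetry, some $a\in\mathcal A$ is a child of $t'$.

Put $\Delta=h_c-h_a$. The first rule gives $\overline{(z-z')}\Delta=f(c)-f(a)=\Lambda$. Hence

$$z-z'=\lambda\Delta\quad\text{with }\lambda>0.$$

Exchanging the branches exchanges $a$ and $c$, so we may assume $W\ge W'$.

**Using the known variances.** If $p$ is a missing child of $t$ and $j\in\mathcal D^p$, let

$$R_j=\ell_p(j,j)-\ell(j,j)=|z_p|^2W_p+2z_p\cdot(h_j-h_p)>0.$$

For a leaf child $j$ of $p$, we have $h_j-h_t=z_pW_p+z_j\sigma_j$ and $K_{jj}-\ell(j,j)=R_j+|z_j|^2\sigma_j$. Therefore

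$$|h_j-h_t|^2=\sigma_j\big(K_{jj}-\ell(j,j)\big)+(W_p-\sigma_j)R_j. \tag{12}$$

For a leaf child of $t$, (12) holds without its last term.

Apply (12) to $a$ in both branches. Since $\ell'(a,a)-\ell(a,a)=\Lambda$ and $a$ is a child of $t'$,

$$|h_a-h_t|>|h_a-h_{t'}|. \tag{13}$$

Next, $W\ell(c,c)=|h_c|^2-|h_c-h_t|^2>0$, and likewise in the second branch. Since $\ell(c,c)-\ell'(c,c)=\Lambda$,

$$|h_c-h_{t'}|^2-|h_c-h_t|^2=(W-W')\,\ell(c,c)+W'\Lambda\ge W'\Lambda.$$

If $c$ were a child of $t'$, (12) would make the left side equal to $\sigma_c\Lambda<W'\Lambda$. So the parent of $c$ in the second branch is a missing node $p'\ne t'$. Now (12) gives $(W_{p'}-\sigma_c)R'_c\ge(W'-\sigma_c)\Lambda$. As $W_{p'}<W'$,

$$R'_c>\Lambda. \tag{14}$$

**The contradiction.** Let $b$ be another child of $p'$. It is observed, and it is split from $c$ in the first branch. As a function of the node $j$, the difference $\ell_{p'}(j,c)-\ell(j,c)$ equals $\overline{(z_{p'}-\lambda\Delta)}\,h_j$ plus a constant. It vanishes at $j=b$, where both terms equal $K_{bc}$. At $j=c$ it equals $R'_c-\Lambda>0$. Hence $h_b\ne h_c$, and

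$$z_{p'}=\lambda\Delta+\nu'(h_c-h_b)\quad\text{with }\nu'>0. \tag{15}$$

Since $h_b\ne h_c$, we have $b\in\mathcal B_1$. Also $b\ne a$, because $b\in\mathcal B_2$. So in the first branch $a$ is a leaf child of a missing node $p\ne t$, and $a\wedge b=p$. In the second branch $a$ and $b$ are split. Taking real parts in $\ell_p(a,b)=\ell'(a,b)$ and $\ell_{p'}(b,c)=\ell(b,c)$ gives

$$R_a+R_b=\Lambda-2\,\mathrm{Re}f(b),\qquad R'_b+R'_c=\Lambda+2\,\mathrm{Re}f(b).$$

The four positive numbers on the left sum to $2\Lambda$. By (14), $R_a<\Lambda$.

The difference $\ell_p(j,a)-\ell'(j,a)$ equals $\overline{(z_p+\lambda\Delta)}\,h_j$ plus a constant. It vanishes at $j=b$ and equals $R_a-\Lambda<0$ at $j=a$. Hence

$$z_p=-\lambda\Delta+\nu(h_b-h_a)\quad\text{with }\nu>0. \tag{16}$$

By (15) and (16), the number $z_p/\nu+z_{p'}/\nu'\in Q$ is a real multiple of $\Delta$. Moreover,

$$\lambda\Delta\cdot(h_c-h_b)=\mathrm{Re}f(c)-\mathrm{Re}f(b)\ge0,$$

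so (15) gives $\Delta\cdot z_{p'}>0$. The multiple is therefore positive, and $\Delta\in Q$. It follows that

$$h_t-h_{t'}=(W-W')z+W'\lambda\Delta\in Q.$$

Since $h_a-h_t\in Q$ as well, we get $|h_a-h_{t'}|>|h_a-h_t|$. This contradicts (13). ∎
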